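\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Traces of Powers of Order $N$ in C$\beta$E]{Gaussian Fluctuation and Imaginary Chaos for Traces of Powers of Order $N$ in C$\beta$E}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limiting joint distribution of the traces $\sum_j e^{ik\theta_j}$ in the Circular $\beta$-Ensemble of $N$ points, for every fixed $\beta>0$ and for powers $k=O(N)$. After normalization, distinct traces become independent complex Gaussian variables, with one exception. If $k-mN$ is fixed for a positive integer $m$ with $\beta>4m^2$, then the trace has order $N^{1-2m^2/\beta}$ and its limit is not Gaussian. Up to an explicit constant and a uniform phase, this limit is a Fourier coefficient of the imaginary multiplicative chaos built from the traces of low powers. We also express the limiting form factor through a birth and death process and determine where and how fast it blows up.
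\end{abstract}
\maketitle

\section{Introduction and Formulation of the Main Results.}

For $\beta>0$, Dyson's Circular $\beta$-Ensemble (C$\beta$E) \cite{Dy} is the law of $N$ angles with the density
\begin{equation}
\frac{1}{Z_{N,\beta}}\prod_{1\le j<l\le N}\left|e^{i\theta_j}-e^{i\theta_l}\right|^\beta,\qquad 0\le\theta_1,\ldots,\theta_N<2\pi .
\end{equation}
When $\beta=2$ (CUE), the points $e^{i\theta_j}$ are the eigenvalues of a Haar unitary matrix. For any $\beta$ and $k\ge1$ we call
\begin{equation}
T_{N,k}=\sum_{j=1}^N e^{ik\theta_j},\qquad K_N(k)=\E|T_{N,k}|^2
\end{equation}
the trace of the $k$-th power and the form factor. By rotation invariance $\E T_{N,k}=0$. We put
\[
\alpha=\frac2\beta,\qquad \sigma_m=2\alpha m^2=\frac{4m^2}{\beta}.
\]

The traces with $k$ of order $N$ describe the spectrum on the scale of the mean spacing. Soshnikov \cite{So22}, extending \cite{ASS}, proved a central limit theorem for smoothed local correlations in the CUE by expanding them in products of such traces. His argument uses a formula from \cite{So00} which shows that all joint cumulants of CUE traces are $O(N)$. In particular, these traces are asymptotically Gaussian (see also \cite{DE}). The formula depends on the determinantal structure. For general $\beta$, as far as we know, limit laws have been obtained only for lower powers.

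\begin{thm}[\cite{Jo}, \cite{JM}]\label{old}
Fix $\beta>0$ and $r\ge1$. The variables $T_{N,k}/\sqrt{\alpha k}$, $1\le k\le r$, converge in distribution to independent standard complex Gaussian variables.
\end{thm}

For $\beta=2$ see also \cite{DS}. Webb \cite{We} allowed $r$ to grow like a small power of $N$, the moment bounds of Jiang and Matsumoto \cite{JM} are asymptotically sharp for $k=o(N)$, and Lambert \cite{La} treated mesoscopic linear statistics.

One expects new behavior near $k=N,2N,\ldots$, since for large $\beta$ the points are close to a lattice. Haldane \cite{Hal} proposed that the component of the density of a one-dimensional fluid at the $m$-th lattice frequency is proportional to $e^{im\phi}$, where $\phi$ is the log-correlated Gaussian field of the large scale fluctuations. This predicts terms $2A_m^2\cos(2\pi mx)(2\pi x)^{-\sigma_m}$ in the pair correlation function at a distance of $x$ mean spacings. Gangardt and Kamenev \cite{GK} obtained the amplitudes
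\begin{equation}\label{Am}
A_m=\prod_{r=1}^m\frac{\Gamma(1+r\alpha)}{\Gamma(1-(r-1)\alpha)}
\end{equation}
by the replica method. Exact formulas for the pair correlation at even or rational $\beta$ are discussed in \cite{Fo}, \cite{Ha}, \cite{FJM}. Probabilistic formulas valid for all $\beta$ were found recently by Qu and Valk\'o \cite{QV} and by Assiotis and Najnudel \cite{AN}. These works concern correlation functions and do not give the distribution of the traces.

Our first result says that the traces remain Gaussian away from finitely many multiples of $N$.

\begin{thm}\label{gauss}
Fix $\beta>0$, $r\ge1$ and $C_0>0$. Let $1\le k_1<\cdots<k_r\le C_0N$ be integers depending on $N$. Assume that each $k=k_a$ satisfies
\begin{equation}\label{away}
|k-mN|\to\infty\quad\text{for every integer } m\ge1 \text{ with } 4m^2<\beta .
\end{equation}
Then the variables $T_{N,k_a}/\sqrt{K_N(k_a)}$, $1\le a\le r$, converge in distribution to independent standard complex Gaussian variables.
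\end{thm}

Condition (\ref{away}) is empty for $\beta\le4$. To describe the remaining traces, let $g_1,g_2,\ldots$ be independent standard complex Gaussian variables, and let $\eta$ be an independent uniform point of the unit circle. For $4m^2<\beta$ and $j\in\Z$ define
\begin{equation}\label{chaos}
G(z)=\sum_{k\ge1}\sqrt{\frac\alpha k}\,g_kz^k,\qquad
I_m(j)=\lim_{\rho\uparrow1}\int_0^{2\pi}\frac{e^{2im\im G(\rho e^{i\theta})}}{(1-\rho^2)^{\alpha m^2}}\,e^{-ij\theta}\,\frac{d\theta}{2\pi}.
\end{equation}
The limit exists in $L^2$. The $I_m(j)$ are the Fourier coefficients of an imaginary Gaussian multiplicative chaos (\cite{LRV}, \cite{JSW}).

\begin{thm}\label{bragg}
Let $\beta>4$. In the sense of joint finite-dimensional distributions over fixed $k\ge1$, $j\in\Z$, and $m\ge1$ with $4m^2<\beta$,
\[
T_{N,k}\to\sqrt{\alpha k}\,g_k,\qquad (-1)^{N-1}e^{i(\theta_1+\cdots+\theta_N)}\to\eta,\qquad
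\frac{T_{N,mN+j}}{N^{1-2m^2/\beta}}\to A_m\,\eta^m I_m(j).
\]
None of the variables $\eta^mI_m(j)$ is Gaussian. If $k_1\to\infty$ in Theorem \ref{gauss}, then the two convergences hold jointly, and the limits in Theorem \ref{gauss} are independent of $(G,\eta)$.
\end{thm}

The last theorem gives the normalization in Theorem \ref{gauss}. Let $\mathcal Z(u)$, $u\ge0$, be the birth and death process on $\{0,1,2,\ldots\}$ that jumps from $l$ to each of $l\pm1$ at the rate $\alpha l^2$. Let $\mathcal B=\{m\in\Z: m\ge1,\ 4m^2\le\beta\}$.

\begin{thm}\label{form}
Fix $\beta>0$.

(i) If $\mathcal Z(0)=m\ge1$, then $\int_0^\infty e^{-u}\mathcal Z(u)\,du$ has a density $p_m$ which is continuous on $(0,\infty)\setminus\mathcal B$. If $k/N\to t\in(0,\infty)\setminus\mathcal B$, then
\[
\frac{K_N(k)}{N}\to F_\beta(t):=t\sum_{m\ge1}\frac{p_m(t)}{m}.
\]
The function $F_\beta$ is positive and continuous on $(0,\infty)\setminus\mathcal B$.

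(ii) Let $m\ge1$, $\sigma=\sigma_m<1$, and $b_\sigma=\pi^{-1}\Gamma(1-\sigma)\sin(\pi\sigma/2)$. If $j=o(N)$, then
\[
K_N(mN+j)\sim A_m^2\,b_\sigma\,\frac{\Gamma(|j|+\sigma/2)}{\Gamma(|j|+1-\sigma/2)}\,N^{2-\sigma}.
\]
Moreover, $F_\beta(t)\sim A_m^2b_\sigma|t-m|^{\sigma-1}$ as $t\to m$.

(iii) If $\beta=4m^2$ and $j=o(N)$, then $K_N(mN+j)\asymp N\log\frac{N}{1+|j|}$.
\end{thm}

\begin{remark}
Together, the theorems show that for $k=O(N)$ the variable $T_{N,k}/\sqrt{K_N(k)}$ is asymptotically Gaussian if and only if (\ref{away}) holds. For example, $T_{N,N}$ is Gaussian of order $\sqrt N$ for $\beta<4$, Gaussian of order $\sqrt{N\log N}$ for $\beta=4$, and non-Gaussian of order $N^{1-2/\beta}$ for $\beta>4$. For the harmonics with $\sigma_m<1$, Theorem \ref{bragg} is Haldane's formula as a limit theorem for random fields, and Theorem \ref{form}(ii) confirms the amplitudes (\ref{Am}) on the Fourier side. We do not prove pointwise asymptotics of the pair correlation function, and we do not treat the case $k/N\to\infty$.
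\end{remark}

The proofs use the model of Killip and Nenciu \cite{KN}, with the coefficients in the reversed order as in \cite{KS}. We expand a trace in powers of the determinant. The second moments of the coefficients turn out to be probabilities for an explicit Markov chain, and the coefficients themselves are martingales after normalization. To identify the chaos we condition on finitely many Verblunsky coefficients, an idea used for real chaos by Chhaibi and Najnudel \cite{CN}. Martingale methods were applied to the coefficients of the characteristic polynomial in \cite{NPS}, and a recursion related to our chain appears, in the position variable, in \cite{QV}.

Section 2 introduces the model and the chain. Section 3 estimates the variance and proves parts (i) and (iii) of Theorem \ref{form}. Section 4 deals with the chaos, and Section 5 with the Gaussian limit. The positive constants $C,c$ may depend on $\beta$, $C_0$, and the indices that are declared fixed. We write $a\asymp b$ if $c\le a/b\le C$, and $a\sim b$ if $a/b\to1$. A standard complex Gaussian variable is rotation invariant with $\E|g|^2=1$.

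\section{Preliminary Facts.}

Let $\xi_1,\xi_2,\ldots$ be independent standard complex Gaussian variables, let $\eta$ be an independent uniform point of the unit circle, and put $\F_n=\sigma(\xi_s:s<n)$. The variable
\[
\gamma_n=\frac{\xi_n}{|\xi_n|}\left(1-e^{-\alpha|\xi_n|^2/n}\right)^{1/2}
\]
has a density proportional to $(1-|\gamma|^2)^{\beta n/2-1}$ in the unit disc, and
\begin{equation}\label{gam}
\E|\gamma_n|^{2r}=\frac{r!}{(n/\alpha+1)_r},\qquad \E\big|\gamma_n-\sqrt{\alpha/n}\,\xi_n\big|^2=O(n^{-3}).
\end{equation}
Here $(x)_r$ is the rising factorial. Define $B_1(z)=z$, $D_1(z)=1$, and
\begin{equation}\label{rec}
B_{n+1}=z\,\frac{B_n-\bar\gamma_n}{1-\gamma_nB_n},\qquad D_{n+1}=(1-\gamma_nB_n)D_n .
\end{equation}
By induction, $B_n$ is a Blaschke product of degree $n$ with $B_n(0)=0$, and $D_n$ is a polynomial of degree less than $n$ with $D_n(0)=1$ and no zeros in the closed disc. Also $D_nB_n$ is a monic polynomial of degree $n$, and $B_n=z^n\overline{D_n}/D_n$ on the circle. For $l,k\in\Z$ let
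\[
c_n(l,k)=\int_0^{2\pi}B_n(e^{i\theta})^l\,e^{-ik\theta}\,\frac{d\theta}{2\pi},\qquad q_n(l,k)=\E|c_n(l,k)|^2 .
\]
Then $\overline{c_n(l,k)}=c_n(-l,-k)$, $\ c_n(0,k)=\one_{k=0}$, and $\sum_k|c_n(l,k)|^2=1$. If $l\ge1$ and $k<l$, then $c_n(l,k)=0$.

We use the following theorem of Killip and Nenciu \cite[Proposition 4.2]{KN}. Suppose that the sequence of Verblunsky coefficients of a random probability measure on the circle has the law of $(\gamma_{N-1},\ldots,\gamma_1,\eta)$. Then the measure has $N$ atoms, which form a C$\beta$E, and the vector of their masses is Dirichlet$(\beta/2,\ldots,\beta/2)$ and independent of the atoms.

\begin{lemma}\label{model}
The C$\beta$E can be realized so that $(-1)^{N-1}e^{i(\theta_1+\cdots+\theta_N)}=\eta$ and, for all $k\ge1$,
\begin{equation}\label{expan}
T_{N,k}=k\sum_{m\ge0}\eta^mY_m,\qquad Y_0=\sum_{n<N}\sum_{l\ge1}\frac{\gamma_n^l}{l}\,c_n(l,k),\qquad Y_m=\frac{c_N(m,k)}{m}\quad(m\ge1).
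\end{equation}
In particular $K_N(k)=k^2\sum_{m\ge0}\E|Y_m|^2$. Moreover,
\begin{equation}\label{ident}
\sum_{m\ge1}q_N(m,k)=\frac{K_N(k)+\alpha N}{N(N+\alpha)},\qquad
\sum_{m\ge1}\frac{q_N(m,k)}{m}=\frac{K_N(k)}{Nk}.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{rec}), the Schur parameters of $\eta B_N(z)/z$ are $(-\eta\bar\gamma_{N-1},\ldots,-\eta\bar\gamma_1,\eta)$. They have the law required above. By the Geronimus theorem \cite[Section 3.1]{Si}, they are the Verblunsky coefficients of the measure $\mu$ given by
\[
\frac{1+\eta B_N(z)}{1-\eta B_N(z)}=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta).
\]
Denote its atoms by $e^{-i\theta_j}$ and its masses by $\omega_j$. The $\theta_j$ form a C$\beta$E, and $D_N(1-\eta B_N)=\prod_j(1-e^{i\theta_j}z)$. The leading coefficients give the formula for $\eta$. Taking logarithms, we get
\[
\sum_{k\ge1}\frac{T_{N,k}}{k}z^k=-\sum_{n<N}\log(1-\gamma_nB_n)-\log(1-\eta B_N),
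\]
which is (\ref{expan}). The definition of $\mu$ also gives
\[
W:=\sum_j\omega_je^{ik\theta_j}=\sum_{m\ge1}\eta^mc_N(m,k).
\]
We compute $\E|W|^2$ and $\E[T_{N,k}\overline W]$ from both expressions, using $\E\omega_j=1/N$ and $\E\omega_j\omega_l=(1+\alpha\one_{j=l})/(N(N+\alpha))$. This yields (\ref{ident}).
\end{proof}

Next we interpret $q_n$. For $m\ge0$ write
\begin{equation}\label{mob}
\left(\frac{w-\bar\gamma}{1-\gamma w}\right)^m=\sum_{l\ge0}a_{m,l}(\gamma)w^l .
\end{equation}
On the circle this function has modulus one, and the derivative of its argument is $m$ times a Poisson kernel. Parseval's identity gives
\begin{equation}\label{amom}
\sum_l|a_{m,l}|^2=1,\qquad\sum_l l\,|a_{m,l}|^2=m,\qquad\sum_l l^2|a_{m,l}|^2=m^2\,\frac{1+|\gamma|^2}{1-|\gamma|^2}.
\end{equation}
By (\ref{rec}),
\begin{equation}\label{crec}
c_{n+1}(m,k)=\sum_{l\ge0}a_{m,l}(\gamma_n)\,c_n(l,k-m).
\end{equation}
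Since $a_{m,l}(e^{i\varphi}\gamma)=e^{i(l-m)\varphi}a_{m,l}(\gamma)$, the terms of (\ref{crec}) are orthogonal. Thus
\[
q_{n+1}(m,k)=\sum_{l\ge0}P_n(m,l)\,q_n(l,k-m),\qquad P_n(m,l):=\E|a_{m,l}(\gamma_n)|^2,
\]
and $q_1(l,k)=\one_{k=l}$. The matrices $P_n$ are stochastic. Let $\PP_{n,l}$ be the law of the Markov chain $Z_n=l,Z_{n-1},\ldots,Z_1$ in which $Z_s$ is drawn from $P_s(Z_{s+1},\cdot)$. We have shown that
\begin{equation}\label{chain}
q_n(l,k)=\PP_{n,l}(S=k),\qquad S=Z_1+\cdots+Z_n .
\end{equation}

The state $0$ is absorbing. For fixed $m\ge1$ the function (\ref{mob}) equals
\begin{equation}\label{lin}
w^m+m\gamma w^{m+1}-m\bar\gamma w^{m-1}+O(|\gamma|^2)
\end{equation}
for $|w|=1$, and also for $|w|\le3/2$ if $|\gamma|\le1/2$. Hence
\begin{equation}\label{rates}
P_n(m,m\pm1)=\frac{\alpha m^2}{n}+O(n^{-3/2}),\qquad\sum_{|l-m|\ge2}P_n(m,l)=O(n^{-2}).
\end{equation}
As $P_n(l,l)>0$ for all $n$, it follows that $\pi_l(s,n):=\prod_{s\le\tau<n}P_\tau(l,l)\asymp(s/n)^{\sigma_l}$ for fixed $l$. Decomposing at the first jump, we get for $s\le n$
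\begin{equation}\label{first}
\begin{split}
q_n(l,k)={}&\pi_l(s,n)\,q_s(l,k-l(n-s))\\
&+\sum_{s\le\tau<n}\pi_l(\tau+1,n)\sum_{l'\ne l}P_\tau(l,l')\,q_\tau(l',k-l(n-\tau)).
\end{split}
\end{equation}

The martingales of Section 3 will involve the variables
\[
x_n(m,j)=c_n(m+1,j+mn),\qquad m,j\in\Z .
\]
Note that $\overline{x_n(-m,-j)}=c_n(m-1,j+mn)$. So, up to complex conjugation,
\begin{equation}\label{conj}
x_n(m,j)\ \text{ is }\ c_n(l,k_n),\qquad l=|m+1|,\quad k_n=\pm j+|m|n,\quad |m|-l=\pm1 .
\end{equation}
We fix $\delta=\min\{1,1/(4\alpha)\}$ and write $J=1+|j|$.

\begin{lemma}\label{est}
(i) $\sum_k k^{1+\delta}q_n(l,k)\le C(ln)^{1+\delta}$ for all $l,n\ge1$, where $C$ depends only on $\beta$.

(ii) For fixed $m\in\Z$ and all $j\in\Z$, $\nu\ge1$,
\[
\sum_{\nu\le n<2\nu}\E|x_n(m,j)|^2\le C\min\{1,(\nu/J)^{1+\delta}\}.
\]

(iii) For fixed $l\ge1$, with the supremum taken over intervals,
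\[
\lim_{\varepsilon\to0}\limsup_{n\to\infty}\sup_{|I|\le\varepsilon n}\PP_{n,l}(S\in I)=0 .
\]

(iv) For fixed $l\ge1$, the law of $S/n$ under $\PP_{n,l}$ converges to the law of $\int_0^\infty e^{-u}\mathcal Z(u)\,du$ with $\mathcal Z(0)=l$. The limit gives positive mass to every open interval in $(0,\infty)$.
\end{lemma}

\begin{proof}
(i) By (\ref{amom}) and Jensen's inequality with the weights $l|a_{m,l}|^2/m$,
\begin{equation}\label{jensen}
\sum_l l^{1+\delta}|a_{m,l}(\gamma)|^2\le m^{1+\delta}(1-|\gamma|^2)^{-2\delta}.
\end{equation}
Now $\E(1-|\gamma_s|^2)^{-2\delta}=(1-2\alpha\delta/s)^{-1}$ and $2\alpha\delta\le1/2$. So $\E_{n,l}Z_s^{1+\delta}\le Cl^{1+\delta}(n/s)^{1/2}$. It remains to use $S^{1+\delta}\le n^\delta\sum_sZ_s^{1+\delta}$.

(ii) We use (\ref{conj}). If $l=0$, there is at most one nonzero term, and it occurs only if $|j|<2\nu$. If $l\ge1$, the first term of (\ref{first}) gives $q_n(l,k_n)\le Cq_{2\nu}(l,k_n+l(2\nu-n))$. The integers $k_n+l(2\nu-n)$ are distinct and lie within $C\nu$ of $\pm j$. The sum is therefore at most $C\,\PP_{2\nu,l}(|S\mp j|\le C\nu)$, and we apply (i).

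(iii) Fix $\kappa\in(0,1)$. The probability that the chain makes no jump at times $\tau\ge\kappa n$ is $O(\kappa^{\sigma_l})$. The probability that the first jump occurs at such a time and has size at least $2$ is $O(1/(\kappa n))$. By (\ref{rates}), (\ref{first}) and (ii), the other paths contribute at most $C_\kappa/n$ to each $q_n(l,k)$. Thus $\PP_{n,l}(S\in I)\le C\kappa^{\sigma_l}+C_\kappa(1+|I|)/n$, which implies the claim.

(iv) The jump chain of $\mathcal Z$ is a simple random walk, so $\mathcal Z$ is absorbed at $0$ after finitely many jumps. By (\ref{rates}), in the time variable $u=\log(n/s)$ the times and directions of any fixed number of initial jumps of $Z_s$ converge in law to those of $\mathcal Z$. This gives the convergence. With positive probability $\mathcal Z$ moves quickly to a prescribed high level, stays there for nearly a prescribed time, and then moves quickly to $0$. This gives the last assertion.
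\end{proof}

The next lemma allows us to freeze the Blaschke product on short time intervals. Split $[\nu,2\nu)$ into consecutive intervals of length $\lfloor\varepsilon\nu\rfloor$, the last one possibly shorter. Let $n^-$ be the left endpoint of the interval containing $n$, and put
\[
\tilde x_n(m,j)=c_{n^-}\big(m+1,\ j+(m+1)n^--n\big).
\]

\begin{lemma}\label{freeze}
Fix $m\in\Z$ and $\kappa>0$. Then
\[
\lim_{\varepsilon\to0}\limsup_{\nu\to\infty}\ \sup_j\sum_{\nu\le n<2\nu}\E|x_n(m,j)-\tilde x_n(m,j)|^2=0,
\]
where $j$ runs over $\Z$ if $m\ne0$, and over $|j|\ge\kappa\nu$ if $m=0$.
\end{lemma}

\begin{proof}
For $m=-1$ the difference vanishes. Otherwise we use (\ref{conj}) with $l\ge1$, and compare $c_n(l,k_n)$ with $\tilde c=c_{n^-}(l,k_n-l(n-n^-))$. By (\ref{crec}) and (\ref{lin}), $\E[c_n(l,k_n)\mid\F_{n^-}]=\lambda\tilde c$ with a deterministic real $\lambda=1+O(\varepsilon)$. So the mean square difference is $q_n(l,k_n)-(2\lambda-1)\E|\tilde c|^2$. By (\ref{first}) this is at most
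\[
C\varepsilon\,\E|\tilde c|^2+\sum_{n^-\le\tau<n}\ \sum_{l'\ne l}P_\tau(l,l')\,q_\tau(l',k_n-l(n-\tau)).
\]
We sum over $n$. For a given $\tau$, the integers $k_n-l(n-\tau)$ are distinct and lie in an interval of length at most $\varepsilon\nu$. Let $\Delta$ be the supremum of $\PP_{\tau,l'}(S\in I)$ over such intervals, over $\nu\le\tau<2\nu$, and over $1\le l'\le l+1$. The first term, and the terms with $l'=l\pm1\ge1$, contribute $O(\Delta)$ in total. This is small by Lemma \ref{est}(iii). The terms with $|l'-l|\ge2$ contribute $O(1/\nu)$.

There remains $l=1$, $l'=0$. Here $|m|\in\{0,2\}$, and a term is nonzero only if $k_n=n-\tau\in(0,\varepsilon\nu]$. If $|m|=2$, there are at most $\varepsilon\nu$ such pairs $(n,\tau)$, and they contribute $O(\varepsilon)$. If $m=0$ and $\varepsilon<\kappa$, there are none.
\end{proof}

\section{Variance of the Traces.}

In this section $1\le k\le C_0N$. We call a sequence $k=k(N)$ \emph{regular} if $k\to\infty$ and (\ref{away}) holds. Fix $m\ge0$ and write $\sigma=\sigma_m$, $\ j=k-mN$, $\ J=1+|j|$. For a regular sequence, either $\sigma\ge1$ or $J\to\infty$.

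The binomial series gives $a_{m,m}(\gamma)=H_m(|\gamma|^2)$, where
\begin{equation}\label{Hm}
H_m(|y|^2)=\int_0^{2\pi}\left(\frac{1-\bar ye^{-i\varphi}}{1-ye^{i\varphi}}\right)^m\frac{d\varphi}{2\pi}=\sum_{r=0}^m\frac{(-m)_r(m)_r}{(r!)^2}|y|^{2r},\qquad|y|<1 .
\end{equation}
By (\ref{gam}) and the Chu--Vandermonde identity,
\begin{equation}\label{en}
e_n:=\E a_{m,m}(\gamma_n)=\prod_{r=1}^m\frac{n-(r-1)\alpha}{n+r\alpha},\qquad
w_n:=\prod_{n\le s<N}e_s=\left(\frac nN\right)^{\sigma/2}\left(1+O\!\left(\frac1n\right)\right).
\end{equation}
For $m\ge1$ define $r_{n,l}$, $l\ge0$, by
\[
\frac{a_{m,l}(\gamma_n)-e_n\one_{l=m}}{m}=\sqrt{\frac\alpha n}\left(\xi_n\one_{l=m+1}-\bar\xi_n\one_{l=m-1}\right)+r_{n,l}.
\]
For $m=0$ use the same formula with $\gamma_n^l/l$ on the left, and put $r_{n,0}=0$. The $r_{n,l}$ are centered functions of $\xi_n$, orthogonal for different $l$, and
\begin{equation}\label{rb}
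\sum_{l\ge0}(1+l)^{1+\delta}\,\E|r_{n,l}|^2\le Cn^{-2}.
\end{equation}
Indeed, by (\ref{gam}) we may replace $\sqrt{\alpha/n}\,\xi_n$ by $\gamma_n$, and by (\ref{en}) we may replace $e_n$ by $1$. On the event $|\gamma_n|\le1/2$ the weighted sum of squares is then $O(|\gamma_n|^4)$, by (\ref{lin}) and Cauchy's estimates, or directly if $m=0$. On the complement it is $O((1-|\gamma_n|^2)^{-2\delta})$, by (\ref{jensen}) or directly if $m=0$. The expectation of the latter quantity on this event is $O(e^{-cn})$.

Iterating (\ref{crec}) along the frequencies $j+mn$, or using (\ref{expan}) if $m=0$, we obtain $Y_m=L_m+R_m$, where
\begin{align}
L_m&=\sum_{n<N}w_{n+1}\sqrt{\frac\alpha n}\left(\xi_nx_n(m,j)-\overline{\xi_nx_n(-m,-j)}\right),\label{L}\\
R_m&=\frac{w_1}{m}\one_{j=0}+\sum_{n<N}w_{n+1}\sum_{l\ge0}r_{n,l}\,c_n(l,j+mn).\nonumber
\end{align}
The first term of $R_m$ is absent for $m=0$. Both sums over $n$ are sums of martingale differences. In particular,
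\begin{equation}\label{varL}
\E|L_m|^2=\sum_{n<N}\frac{\alpha w_{n+1}^2}{n}\big(q_n(m+1,j+mn)+q_n(m-1,j+mn)\big).
\end{equation}

We group the indices into blocks $\nu\le n<2\nu$, where $\nu$ is a power of $2$, and put
\[
u_m(\nu)=\frac1\nu\left(\frac\nu N\right)^{\sigma}\min\{1,(\nu/J)^{1+\delta}\},\qquad v_m=\sum_{\nu<N}u_m(\nu).
\]
Summing geometric series, we find
\begin{equation}\label{v}
v_m\asymp\begin{cases}N^{-\sigma}J^{\sigma-1},&\sigma<1,\\ N^{-1}\log(2+N/J),&\sigma=1,\\ N^{-1},&\sigma>1.\end{cases}
\end{equation}
In particular $v_0\asymp1/k$. In the same way, for $0<\kappa<1$, a fixed $n_*$, and a regular sequence,
\begin{equation}\label{early}
\sum_{\nu\le\kappa J}u_m(\nu)\le C\kappa^\delta v_m,\qquad\sum_{\nu\le n_*}u_m(\nu)=O(N^{-\sigma}J^{-1-\delta})=o(v_m).
\end{equation}

\begin{lemma}\label{blocks}
The block $\nu$ contributes at most $Cu_m(\nu)$ to each of $\E|L_m|^2$ and $\E|R_m|^2$, and $\E|Y_m|^2\le Cv_m$. These bounds hold for all $k\ge1$. For a regular sequence, $\E|R_m|^2=o(v_m)$.
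\end{lemma}

\begin{proof}
For $L_m$ we use (\ref{varL}) and Lemma \ref{est}(ii). For $R_m$ we use (\ref{rb}) and the bound
\[
q_n(l,j+mn)\le C(1+l)^{1+\delta}\min\{1,(n/J)^{1+\delta}\},
\]
which follows from Lemma \ref{est}(i). The square of the first term of $R_m$ is $O(u_m(1))$.

By Lemma \ref{est}(iii), $\sup_{k'}q_n(l,k')\to0$ for each $l\ge1$. Also $q_n(0,j+mn)\neq0$ for at most one $n$. Together with (\ref{rb}), this shows that the block $\nu$ contributes at most $\epsilon(\nu)\nu^{-1}(\nu/N)^\sigma$ to $\E|R_m|^2$, where $\epsilon(\nu)\to0$ uniformly in $N$ and $j$. If $\nu>\kappa J$, this is at most $\epsilon(\nu)\kappa^{-1-\delta}u_m(\nu)$. The last claim now follows from (\ref{early}), by taking $\kappa$ small and then $n_*$ large.
\end{proof}

\begin{lemma}\label{Kb}
(i) For all $M\ge1$, with $C$ independent of $M$,
\[
k^2\sum_{m>M}\E|Y_m|^2\le CM^{-2}(K_N(k)+k).
\]
There is $M_0=M_0(\beta,C_0)$ such that $K_N(k)\le Ck^2\sum_{m\le M_0}v_m$.

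(ii) For a regular sequence and each fixed $m\ge0$ we have $k^2v_m=O(K_N(k))$. In particular, $k=O(K_N(k))$.
\end{lemma}

\begin{proof}
(i) The first bound follows from the first identity in (\ref{ident}) and $k\le C_0N$. For large $M_0$ the terms with $m>M_0$ thus contribute at most $(K_N(k)+k)/2$ to $K_N(k)$. Lemma \ref{blocks} bounds the other terms, and $k\asymp k^2v_0$.

(ii) Let $\nu\le N/2$ be a large integer such that $\nu/2\le j+m\nu\le C\nu$. By the first term of (\ref{first}) and Lemma \ref{est}(iv),
\[
\sum_{\nu\le n<2\nu}q_n(m+1,j+mn)\ge c\,\PP_{\nu,m+1}\big(j+m\nu-\nu<S\le j+m\nu\big)\ge c .
\]
These $n$ contribute at least $c\nu^{-1}(\nu/N)^\sigma$ to (\ref{varL}). If $m=0$, we take $\nu=\lfloor\min(k,N)/2\rfloor$. If $m\ge1$ and $j=o(N)$, we take all large powers of $2$ in $[2J,N/2]$. In both cases $\E|L_m|^2\ge cv_m$, so $\E|Y_m|^2\ge cv_m$ for large $N$ by Lemma \ref{blocks}. If $m\ge1$ and $|j|\ge cN$, then $v_m=O(1/N)=O(v_0)$. Every subsequence has a further subsequence of one of these types.
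\end{proof}

Part (iii) of Theorem \ref{form} follows from Lemma \ref{Kb} and (\ref{v}).

\begin{proof}[Proof of Theorem \ref{form}(i)]
Let $k/N$ stay in a compact subset of $(0,\infty)\setminus\mathcal B$. Such sequences are regular, $v_m=O(1/N)$ for every $m$, and $K_N(k)\asymp N$. Fix $m\ge1$. By Lemma \ref{blocks},
\[
Nq_N(m,k)=m^2N\,\E|L_m|^2+o(1)=O(1).
\]
We claim that this quantity changes by $o(1)$ when $k$ changes by $o(N)$.

Consider $N$ times the sum (\ref{varL}). If $m=1$, the terms containing $q_n(0,\cdot)$ add up to $\alpha(1-k/N)^{\sigma-1}\one_{k<N}+o(1)$, which has the claimed property on our compact set. Among the other terms, those with $n\le\kappa N$ contribute $O(\kappa^c)$, since either $\sigma>1$ or $J\ge cN$. For $n>\kappa N$ we replace $x_n$ by $\tilde x_n$, and the weight $w_{n+1}^2/n$ by its value at $n^-$. By Lemmas \ref{est}(ii) and \ref{freeze}, the error is arbitrarily small when $\varepsilon$ is small and $N$ is large. What remains is a linear combination of boundedly many probabilities $\PP_{n^-,l}(S-k\in I)$ with $l=m\pm1\ge1$. Its coefficients are bounded, and neither they nor the intervals $I$ depend on $k$. Lemma \ref{est}(iii) now proves the claim.

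The functions $t\mapsto Nq_N(m,\lfloor tN\rfloor)$ are therefore bounded and asymptotically equicontinuous on compact subsets of $(0,\infty)\setminus\mathcal B$. By (\ref{chain}) and Lemma \ref{est}(iv), they converge there uniformly to a continuous density $p_m$ of the limit law. That law has no atoms, by Lemma \ref{est}(iii), so $p_m$ is its density on the whole half-line. Finally, by (\ref{ident}),
\[
\frac{K_N(k)}N=\frac kN\sum_{m\ge1}\frac{Nq_N(m,k)}{m},\qquad\sum_{m\ge1}Nq_N(m,k)=O(1).
\]
The terms with $m>M$ contribute $O(1/M)$ to the first sum. So $K_N(\lfloor tN\rfloor)/N\to F_\beta(t)$ locally uniformly, and $F_\beta$ is continuous. It is positive because $K_N(k)\asymp N$.
\end{proof}

\section{Convergence to the Imaginary Chaos.}

Here we prove Theorem \ref{form}(ii) and Theorem \ref{bragg}, apart from its last sentence. On our probability space the convergence will hold in $L^2$.

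The variable $Y_0$ is the $k$-th Taylor coefficient of $-\log D_N$. It is a martingale in $N$, and $\E|Y_0|^2\le C/k$ for all $k$ and $N$ by Lemma \ref{blocks}. We \emph{define} $g_k$ by writing its $L^2$ limit as $\sqrt{\alpha/k}\,g_k$. For fixed $k$, Lemma \ref{Kb}(i) shows that $K_N(k)$ is bounded, and then (\ref{expan}) and (\ref{ident}) show that $T_{N,k}-kY_0\to0$ in $L^2$. So $T_{N,k}\to\sqrt{\alpha k}\,g_k$ in $L^2$. By Theorem \ref{old}, the $g_k$ are independent standard complex Gaussian variables. They are functions of the $\xi_n$, hence independent of $\eta$. With $G$ as in (\ref{chaos}), we have $-\log D_N(z)\to G(z)$ in $L^2$ for $|z|<1$.

Fix $m\ge1$ with $\sigma=\sigma_m<1$, and put $V(z)=e^{2im\im G(z)}$. A Gaussian computation gives
\[
\E V(z)=(1-|z|^2)^{\sigma/2},\qquad\frac{\E[V(z)\overline{V(z')}]}{\E V(z)\,\E V(z')}=|1-z\bar z'|^{-\sigma}.
\]
By dominated convergence, the limit in (\ref{chaos}) exists in $L^2$, and
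\begin{equation}\label{Ivar}
\E|I_m(j)|^2=\int_0^{2\pi}\frac{e^{-ij\theta}}{|1-e^{i\theta}|^{\sigma}}\,\frac{d\theta}{2\pi}=b_\sigma\,\frac{\Gamma(|j|+\sigma/2)}{\Gamma(|j|+1-\sigma/2)}\asymp J^{\sigma-1}.
\end{equation}
All the factors $e_s$ in (\ref{en}) are now positive, and $E_n:=\prod_{s<n}e_s\sim A_mn^{-\sigma/2}$.

\begin{lemma}\label{cond}
For all $n\ge1$ and $j\in\Z$ we have $\ \E[I_m(j)\mid\F_n]=c_n(m,j+mn)/E_n$.
\end{lemma}

\begin{proof}
Let $z=\rho e^{i\theta}$ and $V_n(z)=(\overline{D_n(z)}/D_n(z))^m$. Replacing each $\gamma_s$ by $e^{is\varphi}\gamma_s$ turns $B_n(z)$ into $e^{-in\varphi}B_n(e^{i\varphi}z)$ and $D_n(z)$ into $D_n(e^{i\varphi}z)$. So the laws of $V_n(z)$ and $|B_n(z)|$ do not depend on $\theta$. Since $\sum_kk|c_n(1,k)|^2=n$ is the degree of $B_n$, averaging over $\theta$ gives
\begin{equation}\label{area}
\E(1-|B_n(z)|^2)\le n(1-\rho^2).
\end{equation}
As $\rho\uparrow1$, we have $V_n(z)\to e^{-imn\theta}B_n(e^{i\theta})^m$ and $\E V_n(z)\to\E c_n(m,mn)=E_n>0$.

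Let $N>n$. By (\ref{rec}), the pair $(D_sB_s,D_s)$ evolves linearly. Therefore $D_N/D_n=P-QB_n$, where $P$ and $Q$ depend only on $z$ and $\gamma_n,\ldots,\gamma_{N-1}$. If the recursion is started from any point $b$ of the closed disc in place of $B_n(z)$, then $P-Qb$ is a product of nonzero factors. Hence $|Q|<|P|$. Multiplying $\gamma_n,\ldots,\gamma_{N-1}$ by a common phase leaves $P$ unchanged and multiplies $Q$ by this phase. Averaging over the phase and using (\ref{Hm}), we get
\[
\E[V_N(z)\mid\F_n]=V_n(z)\,h(|B_n(z)|^2),\qquad h(x)=\E\left[(\bar P/P)^mH_m(x|Q/P|^2)\right].
\]
Since $H_m$ is a polynomial, $|h(x)-h(1)|\le C(1-x)$ on $[0,1]$, uniformly in $z,n,N$. By (\ref{area}),
\[
\E\big|\E[V_N(z)\mid\F_n]-h(1)V_n(z)\big|\le Cn(1-\rho).
\]
In particular $|\E V_N(z)-h(1)\E V_n(z)|\le Cn(1-\rho)$. We use this to eliminate $h(1)$, and let $N\to\infty$. For $\rho$ close to $1$ we obtain
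\[
\E\left|\frac{\E[V(z)\mid\F_n]}{\E V(z)}-\frac{V_n(z)}{\E V_n(z)}\right|\le C_n(1-\rho)^{1-\sigma/2}.
\]
It remains to integrate against $e^{-ij\theta}$ and let $\rho\uparrow1$.
\end{proof}

Now let $k=mN+j$ with $j=o(N)$. By (\ref{v}), $v_{m'}=O(1/N)=o(v_m)$ for every fixed $m'\ne m$. Lemmas \ref{blocks}, \ref{Kb}(i) and \ref{cond} give
\begin{equation}\label{main}
\E\left|T_{N,k}-\frac km\,\eta^mE_N\,\E[I_m(j)\mid\F_N]\right|^2=o(N^2v_m)=o(N^{2-\sigma}J^{\sigma-1}).
\end{equation}
The variable $I_m(j)$ is a square integrable function of the $\xi_n$. For fixed $j$, the martingale convergence theorem and (\ref{main}) thus show that $N^{\sigma/2-1}T_{N,mN+j}\to A_m\eta^mI_m(j)$ in $L^2$.

By Lemmas \ref{cond} and \ref{blocks}, the increment of the martingale $\E[I_m(j)\mid\F_n]$ over the block $\nu$ has second moment $O(\nu^{\sigma-1})$, uniformly in $j$. So for $j=o(N)$,
\[
\E\big|I_m(j)-\E[I_m(j)\mid\F_N]\big|^2=O(N^{\sigma-1})=o(J^{\sigma-1}).
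\]
With (\ref{Ivar}) and (\ref{main}), this proves the first formula of Theorem \ref{form}(ii). The second follows from the first and part (i), by taking $k=\lfloor tN\rfloor$ with $N$ growing fast enough as $t\to m$.

It remains to show that the limits are not Gaussian. We use the standard moment bounds for imaginary chaos (compare \cite{LRV}, \cite{JSW}). Let $d(x,y)=|1-\rho^2e^{i(x-y)}|$. This function satisfies the triangle inequality. The $2p$-th absolute moment of the integral in (\ref{chaos}) is at most the average over $[0,2\pi]^{2p}$ of
\[
\left(\frac{\prod_{a<b}d(x_a,x_b)\,d(y_a,y_b)}{\prod_{a,b}d(x_a,y_b)}\right)^{\sigma}.
\]
If $(x,y)$ is the closest of the pairs $(x_a,y_b)$, then $d(x,x_a)\le2d(x_a,y)$ and $d(y,y_b)\le2d(x,y_b)$. Removing closest pairs one at a time, we bound the integrand by $C_p\sum_{\pi}\prod_a|e^{ix_a}-e^{iy_{\pi(a)}}|^{-\sigma}$ for $\rho\ge1/2$, where $\pi$ runs over permutations. So we may let $\rho\uparrow1$. Choose $\sigma<\sigma'<1$. Fatou's lemma, Cauchy's determinant formula and H\"older's inequality give
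\[
\E|I_m(j)|^{2p}\le\left(\int\left|\det\frac{1}{e^{ix_a}-e^{iy_b}}\right|^{\sigma'}\frac{dx\,dy}{(2\pi)^{2p}}\right)^{\sigma/\sigma'}\le(C^pp!)^{\sigma/\sigma'}.
\]
In the last step we expanded the determinant and used the subadditivity of $x\mapsto x^{\sigma'}$. The variable $\eta^mI_m(j)$ is rotation invariant and has positive variance. If it were Gaussian, its $2p$-th absolute moment would be $c^pp!$, which contradicts the bound for large $p$.

\section{Proof of the Central Limit Theorem.}

The increments of the martingale (\ref{L}) are conditionally Gaussian. So it is enough to prove a law of large numbers for the conditional variances. We begin with a statement at a single time.

\begin{lemma}\label{static}
Fix $l,l'\in\Z$. For $d\in\Z$ and an interval $I$ of length at most $n$ let
\[
U=\sum_{k\in I}c_n(l,k)\,\overline{c_n(l',k+d)} .
\]
Then $\E\big|U-\one_{l=l',\,d=0}\,\E U\big|\to0$ as $n\to\infty$, uniformly in $d$ and $I$.
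\end{lemma}

\begin{proof}
If $l=l'=0$, the claim is trivial. If exactly one of them is $0$, then $U$ has at most one nonzero term, which tends to $0$ in $L^2$ by Lemma \ref{est}(iii). Assume that $l,l'\ne0$, and put $p=l-l'$. We write $B_n(\theta)$ for $B_n(e^{i\theta})$.

\emph{Step 1: localization.} Replace $\one_I$ by its convolution $\chi$ with the uniform distribution on $\{0,\ldots,\lfloor\varepsilon n\rfloor\}$. This changes $\one_I$ only on two intervals of length at most $\varepsilon n$. By the Cauchy--Schwarz inequality and Lemma \ref{est}(iii), the change in $U$ is small in $L^1$ when $\varepsilon$ is small and $n$ is large. We have $\chi(k)=\int_{-\pi}^\pi f(t)e^{ikt}dt$ with $|f(t)|\le C\min\{n,1/(\varepsilon nt^2)\}$. The smoothed sum equals $\int f(t)U_t\,dt$, where
\[
U_t=\int_0^{2\pi}B_n(\theta+t)^l\,B_n(\theta)^{-l'}e^{id\theta}\,\frac{d\theta}{2\pi},\qquad|U_t|\le1 .
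\]
So it suffices to show the following for each fixed $R$. Uniformly in $d$ and $|t|\le R/n$, the variable $U_t$ is within $o(1)$ in $L^1$ of a deterministic number, which is $0$ unless $p=d=0$.

\emph{Step 2: conditional expectations.} Fix $\kappa\in(0,1)$ and let $\kappa n\le s\le n$. By (\ref{rec}), $B_n(\theta)=\Psi_\theta(B_s(\theta))$, where $\Psi_\theta$ is the composition of the maps $w\mapsto e^{i\theta}(w-\bar\gamma_\tau)/(1-\gamma_\tau w)$, $s\le\tau<n$. It is an automorphism of the disc, independent of $\F_s$. For $|x|=|y|=1$, the substitution $\gamma_\tau\mapsto ye^{i(\tau-s)\theta}\gamma_\tau$ shows that
\[
\E\big[\Psi_{\theta+t}(x)^l\,\Psi_\theta(y)^{-l'}\big]=e^{ip(n-s)\theta}y^p\,h_s(x/y),\qquad h_s(b):=\E\big[\Psi_t(b)^l\,\Psi_0(1)^{-l'}\big].
\]
For a fixed $b$ on the circle, $|\Psi_t'(b)|$ is a product of independent factors distributed as $(1-|\gamma_\tau|^2)/|1-\gamma_\tau|^2$. Each factor has mean $1$ and, for large $\tau$, fifth moment $1+O(1/\tau)$. The first fact shows that $h_s$ is $|l|$-Lipschitz with respect to arc length. Next, let $\Lambda$ be the maximum of the Poisson kernel $|\Psi_t'|$ on the circle. The derivatives of $\varphi\mapsto\Psi_t(e^{i\varphi})^l$ of order at most four are $O(\Lambda^4)$, and $\Lambda^4\le C\int|\Psi_t'(e^{i\varphi})|^5d\varphi$. So $\E\Lambda^4\le C_\kappa$ for large $n$, and the Fourier coefficients of $h_s$ satisfy
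\begin{equation}\label{smooth}
|\hat h_s(r)|\le C_\kappa(1+|r|)^{-4}.
\end{equation}
Introduce
\[
\Gamma_s(r,p;d)=\int_0^{2\pi}B_s(\theta+t)^r\,B_s(\theta)^{p-r}e^{id\theta}\,\frac{d\theta}{2\pi},\qquad d_s=d+p(n-s).
\]
Then $M_s:=\E[U_t\mid\F_s]=\sum_r\hat h_s(r)\,\Gamma_s(r,p;d_s)$.

\emph{Step 3: the times $s\ge\kappa n$.} On the circle, $B_{s+1}=zB_s(1-\overline{\gamma_sB_s})/(1-\gamma_sB_s)$. Expanding to first order in $\gamma_s$, we get
\begin{align*}
e^{-irt}\,\Gamma_{s+1}(r,p;d_{s+1})={}&\Gamma_s(r,p;d_s)+O\big((1+r^2)|\gamma_s|^2\big)\\
&+\gamma_s\big(r\Gamma_s(r+1,p+1;d_s)+(p-r)\Gamma_s(r,p+1;d_s)\big)\\
&-\bar\gamma_s\big(r\Gamma_s(r-1,p-1;d_s)+(p-r)\Gamma_s(r,p-1;d_s)\big).
\end{align*}
The first term on the right is $\F_s$-measurable, and $M_s$ is the best $\F_s$-measurable approximation to $M_{s+1}$ in $L^2$. Therefore (\ref{smooth}) gives
\begin{equation}\label{incr}
\sum_{\kappa n\le s<n}\E|M_{s+1}-M_s|^2\le\frac{C_\kappa}n+C_\kappa\sum_{p'=p\pm1}\sum_{r\in\Z}\frac{1}{(1+|r|)^3}\cdot\frac1n\sum_{\kappa n\le s<n}\E|\Gamma_s(r,p';d_s)|^2 .
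\end{equation}
Fix $r$, $p'$ and an integer $W$. For $0\le u<W$,
\[
\Gamma_{s+u}(r,p';d_{s+u})=e^{irut}\,\Gamma_s\big(r,p';d_s+(p'-p)u\big)+O\big(|\gamma_s|+\cdots+|\gamma_{s+W}|\big).
\]
The integers $d_s+(p'-p)u$ are distinct. By Parseval's identity, any $W$ consecutive terms of the innermost sum in (\ref{incr}) add up to at most $2+o(1)$. Since $W$ is arbitrary and $|\Gamma_s|\le1$, the right side of (\ref{incr}) tends to $0$, uniformly in $d$ and $t$.

\emph{Step 4: the time $s=\lceil\kappa n\rceil$.} By Step 3, $U_t-M_s\to0$ in $L^2$. The argument of $B_s(\theta)$ is increasing, with total increase $2\pi s$. So the average over $\theta$ of the arc distance from $B_s(\theta+t)/B_s(\theta)$ to $1$ is at most $s|t|$. The Lipschitz bound gives
\[
|M_s-h_s(1)\,c_s(p,-d_s)|\le|l|\,s\,|t|\le2|l|\kappa R .
\]
If $p\ne0$, then $c_s(p,-d_s)\to0$ in $L^2$ uniformly in $d$, by Lemma \ref{est}(iii). If $p=0$, then $c_s(p,-d_s)=\one_{d=0}$. Since $\kappa$ is arbitrary, the proof is complete.
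\end{proof}

\begin{lemma}\label{dynamic}
Fix $m,m'\in\Z$ and $\kappa>0$. For an interval $I\subset[\nu,2\nu)$ let
\[
U=\sum_{n\in I}x_n(m,j)\,\overline{x_n(m',j')} .
\]
Then $\E\big|U-\one_{m=m',\,j=j'}\,\E U\big|\to0$ as $\nu\to\infty$, uniformly in $I,j,j'$. Here we require $|j|\ge\kappa\nu$ if $m=0$, and $|j'|\ge\kappa\nu$ if $m'=0$.
\end{lemma}

\begin{proof}
By Lemmas \ref{est}(ii) and \ref{freeze} and the Cauchy--Schwarz inequality, replacing $x_n$ by $\tilde x_n$ causes an arbitrarily small error in $L^1$ when $\varepsilon$ is small and $\nu$ is large. On each of the $O(1/\varepsilon)$ short intervals, the new sum has the form considered in Lemma \ref{static} at the time $n^-$, with $l=m+1$, $\ l'=m'+1$, and $d=j'-j+(m'-m)n^-$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss} and of the last sentence of Theorem \ref{bragg}]
Suppose first that $k_1\to\infty$, so that all the sequences $k_a$ are regular. Fix $s_1,\ldots,s_r\in\mathbb C$ and put
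\[
\lambda_a=\frac{k_a}{\sqrt{K_N(k_a)}},\qquad X=\re\sum_{a=1}^r\frac{s_aT_{N,k_a}}{\sqrt{K_N(k_a)}},\qquad v=\sum_{a=1}^r|s_a|^2 .
\]
We will show that for every bounded measurable function $\Phi$ of $(\eta,\xi_1,\xi_2,\ldots)$ that does not depend on $N$,
\begin{equation}\label{stable}
\E[\Phi e^{iX}]\to e^{-v/4}\,\E\Phi .
\end{equation}
By approximation in $L^1$, we may assume that $\Phi$ depends only on $\eta$ and finitely many of the $\xi_n$.

Choose $M$, $\kappa\in(0,1)$, and a power of two $n_*$ so large that $\Phi$ is measurable with respect to $\mathcal G=\sigma(\eta)\vee\F_{n_*}$. For $k=k_a$ and $0\le m\le M$, let $L_{a,m}$ be the sum (\ref{L}) restricted to the blocks with $\nu\ge\max(n_*,\kappa J)$. If $m=0$, we also require $\nu\le k_a/\kappa$. The blocks removed by this last condition contribute $O(\kappa/k_a)=O(\kappa v_0)$ to the variance. By (\ref{early}) and Lemmas \ref{blocks} and \ref{Kb},
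\begin{equation}\label{trunc}
\limsup_{N\to\infty}\E\Big|\frac{T_{N,k_a}}{\sqrt{K_N(k_a)}}-\lambda_a\sum_{m\le M}\eta^mL_{a,m}\Big|^2\le CM^{-2}+C_M\kappa^\delta .
\end{equation}
Let $X'=\re\sum_a\sum_{m\le M}s_a\lambda_a\eta^mL_{a,m}$. By (\ref{L}), $X'=\sum_{n\ge n_*}\re(\xi_ny_n)$, where
\[
y_n=\sqrt{\frac\alpha n}\sum_{a,m}\lambda_aw_{n+1}\big(s_a\eta^mx_n(m,j)-\overline{s_a\eta^m}\,x_n(-m,-j)\big).
\]
Here $w_{n+1}$ depends on $m$, $\ j=k_a-mN$, and the sum runs over those $(a,m)$ for which the block of $n$ was retained. The variable $y_n$ is measurable with respect to $\sigma(\eta)\vee\F_n$. All the pairs $(m,j)$ and $(-m,-j)$ that occur are distinct.

Expand $\sum_n|y_n|^2$. For two indices $(a,m)$, $(a',m')$ and a block $\nu$ retained for both, we apply Lemma \ref{dynamic} and sum by parts, using (\ref{en}). The corresponding sums are replaced by their expectations in the diagonal case, and by $0$ otherwise. The error in $L^1$ is at most
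\[
\epsilon(\nu)\,\lambda_a\lambda_{a'}\,\frac1\nu\left(\frac\nu N\right)^{(\sigma_m+\sigma_{m'})/2}\le\epsilon(\nu)\,\kappa^{-1-\delta}\,\lambda_a\lambda_{a'}\sqrt{u_m(\nu)u_{m'}(\nu)} .
\]
Here $u_m$ and $u_{m'}$ are computed for $k_a$ and $k_{a'}$ respectively, and $\epsilon(\nu)\to0$ uniformly in $N$ for fixed $M$ and $\kappa$. By Lemma \ref{Kb}(ii), $\lambda_a^2v_m=O(1)$. Summing over the blocks by the Cauchy--Schwarz inequality, we get
\[
\limsup_{N\to\infty}\E\Big|\sum_n|y_n|^2-\sum_{a}|s_a|^2\lambda_a^2\sum_{m\le M}\E|L_{a,m}|^2\Big|\le C_{M,\kappa}\sup_{\nu\ge n_*}\epsilon(\nu).
\]
By (\ref{trunc}), $\lambda_a^2\sum_{m\le M}\E|L_{a,m}|^2$ is close to $1$. Given $\varepsilon>0$, we can thus choose $M$, then $\kappa$, then $n_*$, so that for large $N$
\[
\E|X-X'|\le\varepsilon,\qquad\E\Big|\sum_n|y_n|^2-v\Big|\le\varepsilon .
\]

Finally, replace $y_n$ by $0$ starting from the first $n$ with $\sum_{\tau\le n}|y_\tau|^2>v+1$. This modification is predictable, and it changes $X'$ only on an event of probability at most $\varepsilon$. Since $\E e^{i\re(\xi_ny)}=e^{-|y|^2/4}$, the modified variables satisfy
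\[
\E\Big[\exp\Big(iX'+\frac14\sum_n|y_n|^2\Big)\,\Big|\,\mathcal G\Big]=1,\qquad\sum_n|y_n|^2\le v+1 .
\]
It follows that $|\E[\Phi e^{iX}]-e^{-v/4}\E\Phi|\le C\varepsilon$, where $C$ depends only on $v$ and $\sup|\Phi|$. This proves (\ref{stable}).

In Section 4 we showed that $T_{N,k}$ for fixed $k$, and the normalized traces $T_{N,mN+j}$ of Theorem \ref{bragg}, converge in $L^2$ to functions of $(G,\eta)$. So (\ref{stable}) gives Theorem \ref{gauss} in the case $k_1\to\infty$, together with the joint convergence and the independence in Theorem \ref{bragg}. In the general case of Theorem \ref{gauss}, every subsequence has a further subsequence along which each $k_a$ is constant or tends to infinity. For a constant $k$ we have $T_{N,k}/\sqrt{K_N(k)}\to g_k$ in $L^2$. Applying (\ref{stable}) to the other indices completes the proof.
\end{proof}

\end{document}
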